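# A Minimum Quantity of Two Already Forces Huge Facet Coefficients in the Transportation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lim, Wang, and Xu (2006) approached the transportation problem with minimum quantity commitment through simple facets, cutting planes, and two heuristics. We prove limits on each approach. Consider $m$ carriers, $n$ customers with unit demands, and a fixed minimum quantity $b\ge2$, with $m$ and $n$ within a constant factor of each other. We construct facets whose integer coefficients need $\Omega(mn)$ binary digits. This is within a logarithmic factor of the most that any 0/1 polytope of that dimension can need. Consequently, some metric costs require $\Omega(mn/\log(mn))$ rounds of Chvátal–Gomory cuts before the linear programming bound is exact. These results include $b=2$, where the problem is a polynomially solvable generalization of matching. We also show that, on metric instances, the linear programming rounding heuristic has no finite approximation factor for any $b\ge3$, and the factor of the greedy heuristic is exactly $2b-2+1/b$ for every $b\ge2$.

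*Key words:* minimum quantity commitment; facets; general factors; Chvátal rank; worst-case analysis

## 1. Introduction

Let $I=\{1,\dots,m\}$ be a set of carriers and $J=\{1,\dots,n\}$ a set of customers. Carrier $i$ charges $c_{i,j}\ge0$ for a cargo of customer $j$. Under a *minimum quantity commitment* (MQC), a carrier that is used must receive at least $b$ cargos. Throughout, each customer has one cargo.

Let $z_{i,j}$ indicate that carrier $i$ serves customer $j$, and let $x_i$ indicate that carrier $i$ is used. The strengthened model of Lim, Wang, and Xu (2006) minimizes $cz=\sum_{i,j}c_{i,j}z_{i,j}$ subject to

$$\sum_{i\in I}z_{i,j}=1,\quad\text{for } j\in J, \tag{1}$$

$$bx_i\le\sum_{j\in J}z_{i,j},\quad\text{for } i\in I, \tag{2}$$

$$0\le z_{i,j}\le x_i\le1,\quad\text{for } i\in I,\ j\in J. \tag{3}$$

A *solution* is an integer point of (1)–(3), and the *relaxation* drops integrality. Let $P$ be the convex hull of the solutions, and let $P_z$ be its projection onto the $z$ variables. Costs are *metric* if they are distances between the locations of carriers and customers in a metric space.

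For illustration, take $b=2$ with three carriers and three customers. Carrier $i$ charges 2 for customer $i$ and 1 for the others. The relaxation uses every carrier at level $1/2$ and costs 3. A solution must put all three cargos on one carrier and costs 4. The cut $z_{1,1}+z_{2,2}+z_{3,3}\ge1$ closes the gap.

This cut resembles an odd-set inequality for matchings. Moreover, the hardness results of Lim, Wang, and Xu begin at $b=3$, and the case $b=2$ is polynomially solvable. One might therefore expect a few more families of simple inequalities to describe $P_z$ when $b=2$.

We show that this expectation fails badly. With $80N$ carriers and $80bN$ customers, any list of nonzero integers with at most $N^2/2$ binary digits in total is encoded in a single facet. Some facet needs a coefficient of at least $2^{N^2-2}$, and the number of rounds of Chvátal–Gomory cuts needed is nearly quadratic in $N$ for fixed $b$.

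We also settle the two questions that the same paper leaves about its heuristics. The rounding heuristic performed best in its experiments but had no proved guarantee; we show that it has none for $b\ge3$. The metric factor of the greedy heuristic was placed between $b-1$ and $2b$; we determine it exactly.

Related work is reviewed in §2. The facets are constructed in §3 and applied to cutting planes in §4. The heuristics are analyzed in §5, and §6 concludes.

## 2. Literature Review

The metric problem is a case of lower-bounded facility location, for which Svitkina (2010) and Ahmadian and Swamy (2012) gave approximation factors of 448 and 82.6. Kolliopoulos and Moysoglou (2013) proved unbounded integrality gaps for strengthened relaxations of that problem. These works concern approximation rather than the coefficients of an exact description.

When $b=2$, the load of each used carrier splits into pairs and triples. Price each pair or triple at its cheapest carrier. The three pairs inside a triple then cost at most twice as much as the triple in total. Anshelevich and Karagiozova (2011) showed that a cheapest partition into pairs and triples can be found in polynomial time under this condition. Hence linear optimization over $P_z$ is polynomial for $b=2$.

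This case is also a general factor problem (Cornuéjols 1988, Dudycz and Paluch 2018) on the complete bipartite graph, with permitted degrees $\{1\}$ on one side and $\{0,2,3,\dots\}$ on the other. For perfect matchings, 0/1 coefficients and one round of cuts suffice (Edmonds 1965, Chvátal 1973). Our results rule out a similar description for general factors. We know of no earlier result of this kind for $b=2$.

Complicated facets are expected for NP-hard problems (Karp and Papadimitriou 1982, Billera and Sarangarajan 1996). Unbounded coefficients are also known for Steiner tree polyhedra, including a polynomially solvable case (Ball, Liu, and Pulleyblank 1989, Goemans 1994). These are the closest precedents we know. Chvátal, Cook, and Hartmann (1989) proved lower bounds on rounds of cuts for several NP-hard problems.

Every facet of a 0/1 polytope in $\mathbb R^\nu$ has an integer defining inequality with coefficients of absolute value at most $\nu^{\nu/2}$. Specially built polytopes come close to this bound (Alon and Vũ 1997; see Ziegler 2000).

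Our construction draws on three earlier ideas. De Loera and Onn (2006) encoded arbitrary linear systems in three-way transportation tables. Newman (2019) used repeated doubling to obtain very large torsion in simplicial complexes with few vertices. Cruse (1979) studied the assignment polytope with one vertex removed, and our solutions likewise encode nonidentity permutations. What must be added is a way to make quadratically many doubling steps hold exactly at the optimal solutions of one MQC instance.

## 3. Facets of the Integer Programming Model

The inequality defining a facet is not unique, because valid equations can be added to it. We therefore use quantities that such additions do not change. For an inequality $\alpha z+\beta x\ge\delta$, carriers $i\ne i'$, and customers $j\ne j'$, call

$$\alpha_{i,j}-\alpha_{i,j'}-\alpha_{i',j}+\alpha_{i',j'}$$

a *cross difference*. If $n\ge2b$, some solution assigns $j$ to $i$ and $j'$ to $i'$. Exchanging these two cargos gives another solution with the same $x$. Thus every equation valid for $P$ or $P_z$ has all cross differences equal to zero. The cross differences of a facet are therefore determined up to a common positive factor.

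**Theorem 1.** *Let $b\ge2$, $N\ge1$, $m\ge80N$, and $n\ge80bN$ be integers, with unit demands. Each of $P$ and $P_z$ has the following properties.*

1. *For any nonzero integers $a_1,\dots,a_q$ with at most $N^2/2$ binary digits in total, some facet has cross differences $\lambda,\lambda a_1,\dots,\lambda a_q$, where $\lambda\ne0$.*
2. *For some facet, every defining inequality with integer coefficients has a coefficient of absolute value at least $2^{N^2-2}$.*
3. *There are at least $2^{\lfloor N^2/2\rfloor}$ facets.*

For fixed $b$ and $n=\Theta(m)$, part 2 gives $\Omega(mn)$ digits. The general upper bound quoted in §2 is $O(mn\log(mn))$ digits.

The proof has two steps. In §3.1, the lightest triangles of a graph on $O(N)$ nodes are made to carry out $N^2$ additions. In §3.2, these triangles become the optimal solutions of an MQC instance.

### 3.1. Encoding Additions by Triangles

A *chain* is a sequence of integers $e_0=1,e_1,\dots,e_{N^2}$ in which each $e_s$, for $s\ge1$, is a sum of two members, possibly equal, of

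$$W_{s-1}=\{0,\,1,\,-1,\,e_{s-1},\,-e_{s-1}\}.$$

For example, $e_s=2^s$ is a chain. Because $W_{s-1}$ is symmetric and contains $0$ and $\pm1$,

$$\text{for each } w\in W_s \text{ there are } w',w''\in W_{s-1}\text{ with } w+w'+w''=0. \tag{4}$$

We use directed graphs with node classes $U,V,R$ and arcs only from $U$ to $V$, from $V$ to $R$, and from $R$ to $U$. A *triangle* is a directed cycle of three arcs. Given arc weights $\ell$, nodes $v,v'\in V$, and nodes $r,r'\in R$ with all four arcs present, we also call $\ell(v,r)-\ell(v,r')-\ell(v',r)+\ell(v',r')$ a cross difference.

**Lemma 1.** *For every chain, there is such a graph $G$ with $66N+7$ nodes and $|R|=3N$, together with integer weights $\ell^*$ and cross differences $\Delta_0,\dots,\Delta_{N^2}$, such that:*

1. *The minimum $\ell^*$-weight of a triangle is zero, and $\Delta_0(\ell^*)=1$.*
2. *If real weights $\ell$ sum to zero on every triangle of $\ell^*$-weight zero, then $\Delta_s(\ell)=e_s\Delta_0(\ell)$ for all $s$.*

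*The node set, and the nodes defining each $\Delta_s$, do not depend on the chain.*

**Proof.** The computation makes $N$ passes, numbered $k=0,\dots,N-1$, back and forth over the same nodes. The index $t$ is always taken modulo 3.

*Value nodes.* The class $R$ has three nodes $r_{k,0},r_{k,1},r_{k,2}$ for each pass $k$. The class $V$ consists of blocks $V_0,\dots,V_N$. Each block has 15 nodes, one for each combination of a *label* in $\{0,1,-1,e,-e\}$ and a *type* $t$. In pass $k$, block $V_h$ carries the *stage*

$$s(k,h)=\begin{cases}kN+h,&k\text{ even},\\ kN+N-h,&k\text{ odd}.\end{cases}$$

For $v\in V_h$, let $w_k(v)$ be the label of $v$ with $e$ replaced by $e_{s(k,h)}$. For every pass $k$ and every node $v$ of type $t$, add the arc $v\to r_{k,t}$ with weight $0$ and the arc $v\to r_{k,t+1}$ with weight $w_k(v)$. All weights are preliminary until penalties are added below.

*Equation nodes.* A *zero triple* of pass $k$ consists of nodes $v_0,v_1,v_2\in V$ of types $0,1,2$ whose values $w_k$ sum to zero. To *attach* a node $u\in U$ to it, put

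$$\sigma_0=0,\qquad \sigma_1=w_k(v_0),\qquad \sigma_2=w_k(v_0)+w_k(v_1).$$

For each $t$, add the arc $u\to v_t$ with weight $\sigma_t$ and the arc $r_{k,t}\to u$ with weight $-\sigma_t$. The six triangles

$$(u,v_t,r_{k,t})\quad\text{and}\quad(u,v_t,r_{k,t+1}),\qquad t=0,1,2, \tag{5}$$

then have weight zero.

In pass 0, the nodes of each type in $V_0$ have values $0,1,1,-1,-1$, so $V_0$ contains 25 zero triples. Attach the nodes of a block $U_0$ of size 25 to these triples, one to each.

Next create blocks $U_1,\dots,U_{3N-2}$ of 15 nodes each. For every pass $k$ and every $h=1,\dots,N$, the blocks $V_{h-1}$ and $V_h$ carry consecutive stages. By (4), each node of the block with the later stage forms a zero triple with two nodes of the other block. Choose one such triple for each of the 15 nodes, and attach the nodes of $U_{h+2k}$ to these triples, one to each.

A node of $U$ is attached at most once in each pass. Moreover, an arc from $U_g$ to $V_h$ created in pass $k$ satisfies

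$$g-h\in\{2k,\,2k+1\}. \tag{6}$$

Such an arc therefore determines its pass, and no arc receives two weights.

*Turning nodes.* For $k\le N-2$, let $h_k=N$ if $k$ is even and $h_k=0$ otherwise. Block $V_{h_k}$ carries the same stage in passes $k$ and $k+1$. For each $t$, add a node $u_{k,t}$ to $U$, with arcs of weight zero from $r_{k,t}$ and $r_{k+1,t}$. For each $v\in V_{h_k}$ of type $t$ or $t-1$, the arcs $v\to r_{k,t}$ and $v\to r_{k+1,t}$ have a common weight. Add the arc $u_{k,t}\to v$ with the negative of that weight. Every triangle through $u_{k,t}$ now has weight zero.

The number of nodes is $3N+15(N+1)+25+15(3N-2)+3(N-1)=66N+7$.

*Penalties.* Reusing nodes creates unintended triangles. To make them heavy, consider

$$Q(g,h,k)=(g-h-2k)(g-h-2k-1).$$

On integers, $Q$ is zero when (6) holds and is at least 2 otherwise. Because $Q$ is quadratic, it can be written as $Q_1(g,h)+Q_2(h,k)+Q_3(k,g)$ with integer polynomials. For a large integer $M$, add

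- $MQ_1(g,h)$ to every arc from $U_g$ to $V_h$;
- $MQ_2(h,k)$ to every arc from $V_h$ to a node $r_{k,t}$;
- $MQ_3(k,g)$ to every arc from a node $r_{k,t}$ to $U_g$;
- $-MQ_2(h_k,k')$ to the arc $r_{k',t}\to u_{k,t}$, for $k'\in\{k,k+1\}$.

This defines $\ell^*$. Triangles through turning nodes still have weight zero. Any other triangle passes through some $U_g$, $V_h$, and $r_{k,t}$, and it gains $MQ(g,h,k)$. If $Q=0$, its first arc was created in pass $k$, so it is one of the triangles (5) and has weight zero. Otherwise its weight is positive for large $M$.

*The cross differences.* For any weights $\ell$ and any $v\in V$ of type $t$, put

$$y_k(v)=\ell(v,r_{k,t+1})-\ell(v,r_{k,t}).$$

For each $s$, fix $k,h$ with $s(k,h)=s$. Let $v,v'$ be the type-0 nodes of $V_h$ with labels $e$ and $0$, and define $\Delta_s(\ell)=y_k(v)-y_k(v')$. For $\ell^*$, the penalties cancel and $y_k=w_k$. Hence $\Delta_0(\ell^*)=1$, which proves part 1.

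*Proof of part 2.* Let $\ell$ be as in the statement. Subtracting the two triangle equations in (5) gives $y_k(v_t)=\ell(r_{k,t},u)-\ell(r_{k,t+1},u)$. Every triple with a node attached in pass $k$ therefore satisfies

$$y_k(v_0)+y_k(v_1)+y_k(v_2)=0. \tag{7}$$

We claim that there are numbers $\lambda$ and $\theta_{k,t}$, with $\sum_t\theta_{k,t}=0$ for every $k$, such that

$$y_k(v)=\lambda w_k(v)+\theta_{k,t},\quad\text{for every } v \text{ of type } t. \tag{8}$$

First, consider $V_0$ in pass 0. Let $\theta_{0,t}$ be the value of $y_0$ at the node of label 0 and type $t$. These three numbers sum to zero by (7). Write $Y(v)=y_0(v)-\theta_{0,t}$ for $v$ of type $t$. By (7), two nodes of different types with values $1$ and $-1$ have opposite $Y$. Any two nodes of value 1 have a common partner of value $-1$ whose type differs from both. Hence $Y$ equals a constant $\lambda$ at value 1 and equals $-\lambda$ at value $-1$. This is (8) for $V_0$.

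Second, suppose (8) holds for one block in pass $k$. Each node of the next block in that pass lies in a triple satisfying (7), whose other two nodes satisfy (8). The three values $w_k$ sum to zero, and so do the three numbers $\theta_{k,t}$. Thus the node satisfies (8).

Third, consider the turn from pass $k$ to pass $k+1$. Put $\kappa_t=\ell(r_{k,t},u_{k,t})-\ell(r_{k+1,t},u_{k,t})$. The triangles through $u_{k,t}$ give

$$\ell(v,r_{k+1,t})-\ell(v,r_{k,t})=\kappa_t,\quad\text{for } v\in V_{h_k}\text{ of type } t \text{ or } t-1.$$

Hence $y_{k+1}(v)=y_k(v)+\kappa_{t+1}-\kappa_t$ for $v\in V_{h_k}$ of type $t$. Set $\theta_{k+1,t}=\theta_{k,t}+\kappa_{t+1}-\kappa_t$. These numbers sum to zero, and (8) holds for the first block of pass $k+1$.

The claim follows by induction. It gives $\Delta_s(\ell)=\lambda e_s$ for all $s$, and $e_0=1$. □

### 3.2. From Triangles to Allocations

**Lemma 2.** *Under the assumptions of Theorem 1, there are cross differences $\Delta_0,\dots,\Delta_{N^2}$ with the following property. For every chain, there is an integer metric cost matrix $c$ such that:*

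1. *$\Delta_0(c)=1$.*
2. *Every equation $\alpha z+\beta x=\delta$ satisfied by all optimal solutions has $\Delta_s(\alpha)=e_s\Delta_0(\alpha)$ for all $s$.*

**Proof.** Take $G$ from Lemma 1. Split each $r\in R$ into a node $r^-$ that receives its incoming arcs and a node $r^+$ that sends its outgoing arcs, and add the arc $r^-\to r^+$. The split graph has $K=69N+7$ nodes. Call a node *ordinary* if it is not of the form $r^-$.

For each node $u$, create a carrier $i(u)$, a *port* customer $j(u)$, and $b-1$ *private* customers. Create a second carrier $i'(r)$ for each node $r^-$, and one *extra* customer. Finally, create a *reserve* carrier for the remaining customers. This uses $72N+8\le m$ carriers and leaves $n-Kb-1\ge b$ remaining customers. The following assignments, and no others, are called *allowed*.

| Carrier | Allowed customers |
|---|---|
| $i(u)$, for ordinary $u$ | private customers of $u$, the port $j(u)$, and $j(v)$ for each arc $u\to v$ |
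| $i(r^-)$ | private customers of $r^-$ and the port $j(r^-)$ |
| $i'(r)$ | private customers of $r^-$, the port $j(r^+)$, and the extra customer |
| reserve | remaining customers |

In a solution with only allowed assignments, every ordinary carrier holds its $b-1\ge1$ private customers, so it also holds at least one port. Call such a solution *regular* if every ordinary carrier holds exactly one port.

First, we describe the regular solutions. The private customers force each of the $K$ nodes to use a carrier. These carriers share $Kb+1<(K+1)b$ cargos. Hence each node uses exactly one carrier, and all loads are $b$ except for one load of $b+1$.

An ordinary carrier has load $b$, and $i(r^-)$ has only $b$ allowed customers. The larger load therefore belongs to some $i'(r)$, which must hold both $j(r^+)$ and the extra customer. Every other node then also holds exactly one port.

Map each node to the node whose port it holds. This is a permutation whose nontrivial cycles follow arcs of the split graph, and it moves at least one node $r^-$. A regular solution thus gives a nonempty family of disjoint directed cycles of $G$. Conversely, each triangle $T$ of $G$ gives exactly one regular solution $(x^T,z^T)$, with the extra customer at the node of $T$ in $R$.

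Second, we choose the costs. Each arc $u\to v$ of $G$ corresponds to the assignment of $j(v)$ to $i(u)$, where a tail $r$ is read as $r^+$ and a head $r$ as $r^-$. Give this assignment the cost $H+\ell^*(u,v)$, for an integer $H>2\max|\ell^*|$, and give all others cost zero. The solution for a triangle $T$ costs $3H+\ell^*(T)$. Any other regular solution uses at least six arcs of $G$ and costs more than $3H$.

Now add a large integer to the cost of every assignment of a port to an ordinary carrier. Add a much larger integer to every assignment that is not allowed. There are finitely many solutions, so these integers can be chosen to make every optimal solution regular. All regular solutions receive the same surcharge. The optimal solutions are therefore exactly the $(x^T,z^T)$ with $\ell^*(T)=0$.

Let $C$ be the largest resulting cost, and add $C$ to every cost. By (1), the optimal solutions do not change. All costs now lie in $[C,2C]$, so they form a metric if any two carriers, and any two customers, are at distance $C$.

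Read each $\Delta_s$ of Lemma 1 as a cross difference on the carriers $i(v),i(v')$ and the ports $j(r^-),j(r'^-)$. The added constants cancel, so $\Delta_0(c)=1$.

Finally, suppose that $\alpha z+\beta x=\delta$ holds at all optimal solutions. Consider the vector in which each $i(u)$ is used and holds its private customers and its own port, the reserve carrier holds the remaining customers, and the extra customer is unassigned. We obtain $(x^T,z^T)$ from this vector by making two changes for each arc of $T$: adding the corresponding assignment, and making a correction that depends only on the tail.

For a tail $u\in U\cup V$, the correction removes $j(u)$ from $i(u)$. For a tail $r\in R$, it removes $j(r^+)$ from $i(r^+)$, empties and closes $i(r^-)$, and opens $i'(r)$ with all its allowed customers.

There are therefore numbers $\varphi(u)$, which also absorb the constant term, such that

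$$\alpha z^T+\beta x^T-\delta=\sum_{(u,v)\in T}\ell(u,v),\qquad\text{where } \ell(u,v)=\alpha_{i(u),j(v)}+\varphi(u).$$

These weights satisfy the hypothesis of Lemma 1(2). The terms $\varphi$ cancel in every cross difference, so $\Delta_s(\alpha)=e_s\Delta_0(\alpha)$. □

### 3.3. Obtaining the Facets

**Lemma 3.** *Let $c$ be as in Lemma 2. Suppose a finite system of linear inequalities is valid for all solutions, and the minimum of $cz$ subject to this system equals the optimal cost. Then the system contains an inequality $\alpha z+\beta x\ge\delta$ with $\Delta_0(\alpha)\ne0$ and $\Delta_s(\alpha)=e_s\Delta_0(\alpha)$ for all $s$.*

**Proof.** By linear programming duality, the objective is a nonnegative combination of the left-hand sides. By complementary slackness, every inequality with a positive multiplier is tight at all optimal solutions. Since $\Delta_0$ is linear and $\Delta_0(c)=1$, one of these inequalities has $\Delta_0(\alpha)\ne0$. Lemma 2(2) applies to it. □

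**Proof of Theorem 1.** Describe $P$, or $P_z$, by one inequality for each facet and by the equations of its affine hull, written as pairs of inequalities. The equations have zero cross differences. For every chain, Lemma 3 therefore yields a facet with cross differences $\lambda e_0,\dots,\lambda e_{N^2}$, where $\lambda\ne0$.

For part 1, a chain can reach a nonzero integer with $d$ binary digits in at most $2d-1$ steps from any current value. It first moves to $\pm1$. For each further digit, it doubles and then adds $\pm1$ if necessary. Thus one chain can visit all of $a_1,\dots,a_q$. Unused steps repeat the last value.

For part 2, take $e_s=2^s$. An integer inequality defining the resulting facet has $|\Delta_0|\ge1$, and hence $|\Delta_{N^2}|\ge2^{N^2}$. One of the four coefficients in $\Delta_{N^2}$ has absolute value at least $2^{N^2-2}$.

For part 3, let $d=\lfloor N^2/2\rfloor$. Every integer in $[2^d,2^{d+1})$ can be reached from $e_0=1$ in at most $2d$ steps, so it is the last term of some chain. Different integers give different ratios $\Delta_{N^2}/\Delta_0$, and hence different facets. □

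## 4. Cutting Planes

A *Chvátal–Gomory round* takes every inequality $ay\ge\delta$ that is valid for the current polytope and has integer $a$, and adds the cut $ay\ge\lceil\delta\rceil$. We start from (1)–(3) and treat both $x$ and $z$ as integer variables.

**Theorem 2.** *Under the assumptions of Theorem 1, there is a metric cost matrix with the following properties.*

1. *Every finite system of valid integer inequalities in $(x,z)$ whose linear programming bound equals the optimal cost has a coefficient of absolute value at least $2^{N^2-2}$.*
2. *The number of Chvátal–Gomory rounds needed to make the bound exact is at least*

$$\frac{N^2-\log_2(4b)}{\log_2(mn+m)}.$$

**Proof.** Part 1 follows from Lemma 3 with $e_s=2^s$, as in the proof of Theorem 1(2).

For part 2, we recall the standard bound on coefficient growth. Let $\nu=mn+m$. Suppose the current polytope is $\{y\in\mathbb R^\nu:Ay\ge r\}$, where $A$ and $r$ are integer and the entries of $A$ have absolute value at most $B$.

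For an integer vector $a$, choose a basic optimal dual solution $\mu\ge0$ for minimizing $ay$. It satisfies $\mu A=a$ and has at most $\nu$ nonzero entries. The strongest cut with left-hand side $ay$ is $ay\ge\lceil\mu r\rceil$. With $\mu'=\mu-\lfloor\mu\rfloor$, this cut is the sum of

$$\lfloor\mu\rfloor Ay\ge\lfloor\mu\rfloor r\qquad\text{and}\qquad\mu'Ay\ge\lceil\mu'r\rceil.$$

The first inequality is already implied. The second is itself a cut, with integer coefficients of absolute value at most $\nu B$.

By induction, the polytope after $q$ rounds has a finite integer description with coefficients of absolute value at most $b\nu^q$. If its bound is exact, part 1 gives $b\nu^q\ge2^{N^2-2}$. □

For fixed $b\ge2$ and $n=\Theta(m)$, this is $\Omega(mn/\log(mn))$ rounds. The theorem concerns exact bounds obtained by cuts in the original variables. It does not cover branching or additional variables. Its costs themselves have $\Omega(N^2)$ digits, and the gap left by simpler cuts may be very small.

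## 5. Heuristics

### 5.1. The Linear Programming Rounding Heuristic

Algorithm 1 of Lim, Wang, and Xu maintains a set $\Pi$ of carriers, initially empty. Each iteration solves the relaxation with $x_i=1$ for $i\in\Pi$, and stops if the bound is no better than the best solution found. Otherwise it adds to $\Pi$ the carrier outside $\Pi$ with the largest $x_i$. It then computes the best solution that uses exactly the carriers of $\Pi$. The best of these solutions is returned.

The following example shows that even a nearly exact relaxation does not protect this heuristic.

**Theorem 3.** *For every $b\ge3$, $\varepsilon>0$, and $\rho>0$, there is a metric instance with $b+3$ carriers and $3b$ customers such that the optimum is at most $1+\varepsilon$ times the value of the relaxation, yet the heuristic returns more than $\rho$ times the optimum. This holds whichever optimal fractional solutions it uses.*

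**Proof.** The instance has two regions, and all distances between them equal $L$.

The first region has carriers 1 and 2 at distance 1. There are $b$ customers at the location of carrier 1 and $b-1$ at that of carrier 2.

The second region has $b+1$ carriers and $b+1$ customers, matched in pairs. Matched points are at distance $K+1$, and all other distances in the region equal $K$. These distances form a metric when $K\ge1$ and $L\ge K+1$.

First, consider the relaxation with no flow between the regions. In the first region, let $f$ be the amount sent from location 1 to carrier 2, and let $g$ be the amount sent the other way. Constraints (1)–(3) give

$$f\ge b(1-x_1),\qquad g\ge(b-1)(1-x_2),\qquad b-1-g+f\ge bx_2.$$

Thus $f+g\ge1+(b-2)(1-x_2)$. Cost 1 is attained with $x_2=1$ and $x_1=1-1/b$, by sending $1/b$ of each cargo at location 1 to carrier 2. Every optimum therefore has $x_2=1$ and $x_1\ge1-1/b$. Since $b(x_1+x_2)\le2b-1$, it has $x_1=1-1/b$.

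In the second region, the cost is at least $K(b+1)$. This is attained by setting every $x_i=1/b$ and spreading each cargo equally over the $b$ carriers to which it is not matched. In any optimum, each customer avoids its matched carrier, so the other carriers have total $x$-value at least 1. The total over all carriers of the region is at most $(b+1)/b$. Hence every $x_i\le1/b$ there.

Second, allow flow between the regions. The relaxations for $\Pi=\varnothing$ and $\Pi=\{2\}$ have finitely many vertices, which do not depend on $L$. For large $L$, none of their optimal solutions has such flow. The heuristic therefore chooses carrier 2 and then carrier 1, because $1>1-1/b>1/b$.

Every set that it evaluates is $\{2\}$ or contains $\{1,2\}$. In the first case, the second region has no carrier in use. In the second case, the first region needs $2b$ cargos but has only $2b-1$. Either way, the cost is at least $L$.

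Finally, using carrier 1 and one carrier of the second region costs $K(b+1)+b$, and the relaxation has value $K(b+1)+1$. Choose $K$ large in terms of $\varepsilon$, and then choose $L$ large. □

### 5.2. The Greedy Heuristic

Algorithm 2 of Lim, Wang, and Xu repeatedly performs the available operation of least average cost. A *selection* gives an unused carrier its $b$ cheapest undelivered cargos, and is available while at least $b$ cargos remain. An *assignment* gives a carrier already in use its cheapest undelivered cargo. The algorithm splits larger demands into units, so the next theorem applies to all integer demands.

**Theorem 4.** *For every $b\ge2$, the supremum of the ratio of greedy cost to optimal cost on metric instances is*

$$\rho_b=2b-2+\frac1b.$$

*It is approached by instances on a line, under every rule for breaking ties.*

**Proof.** The upper bound is proved in Appendix A.

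For the lower bound, fix $0<\theta<1/2$. Place carriers $0,1,\dots,K$ in order on a line, with distance $g_k=(2b)^k$ between carriers $k-1$ and $k$. Put $b-1$ cargos at each carrier. For $k=1,\dots,K$, put one *single* cargo at distance $\theta g_k$ to the right of carrier $k-1$.

We claim that the $k$th operation, for $k\le K$, selects carrier $k-1$ with its own $b-1$ cargos and the $k$th single cargo. Assume this for the earlier operations. All cargos to the left of carrier $k-1$ have then been delivered, and this selection has average cost $\theta g_k/b$. Selecting a carrier $i\ge k$ has average cost at least

$$\frac{\min\{(1-\theta)g_i,\ \theta g_{i+1}\}}{b}>\frac{\theta g_k}{b}.$$

Any assignment costs at least $g_{k-1}=g_k/(2b)>\theta g_k/b$. The claim follows.

Only the $b-1$ cargos at carrier $K$ now remain, so they are assigned to carrier $K-1$. With $S=g_1+\dots+g_K$, the greedy cost is $\theta S+(b-1)g_K$.

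Another solution gives each carrier $k\ge1$ its own cargos and the $k$th single cargo, and sends the cargos at carrier 0 to carrier 1. It costs $(1-\theta)S+(b-1)g_1$. As $K\to\infty$, we have $g_K/S\to(2b-1)/(2b)$. Letting $\theta\to1/2$, the ratio of the two costs tends to

$$1+\frac{(b-1)(2b-1)}{b}=\rho_b.\qquad\square$$

## 6. Conclusion

The facets of Lim, Wang, and Xu cannot be completed to an exact description by inequalities with small coefficients. This is so even for $b=2$ and unit demands, where the problem is polynomially solvable. On metric instances, their rounding heuristic has no approximation guarantee for $b\ge3$, and their greedy guarantee of $2b$ can be lowered by exactly $2-1/b$. For $b=2$ and $n=\Theta(m)$, it remains open whether the largest facet coefficients have $\Theta(mn)$ digits, $\Theta(mn\log(mn))$ digits, or an intermediate number.

## Appendix A. Proof of the Upper Bound in Theorem 4

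The two basic inequalities below come from Appendix C of Lim, Wang, and Xu (2006), whose intermediate estimates already give $\rho_b$ for $b\ge4$. We combine them differently to cover every $b\ge2$.

Give each cargo a *price* equal to the average cost of the operation that delivers it. The prices sum to the greedy cost. Fix a carrier $o$ used in an optimal solution, and number its cargos $1,\dots,h$ in the order in which the greedy heuristic delivers them. Let $f_j$ be the price of cargo $j$, and write $c_j=c_{o,j}$. It suffices to show that $\sum_jf_j\le\rho_b\sum_jc_j$.

Just before cargo $p$ is delivered, the cargos $p,\dots,h$ are undelivered. Comparison with a selection of $o$, or with an assignment if $o$ is already in use, gives

$$bf_p\le\sum_{j\in A}c_j,\quad\text{for every } A\subseteq\{p,\dots,h\}\text{ with } |A|=b. \tag{9}$$

Moreover,

$$f_q\le bf_p+c_p+c_q,\quad\text{for } p<q. \tag{10}$$

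This is clear if one operation delivers both cargos. Otherwise, the carrier of $p$ is already in use when $q$ is delivered. Its distance to $p$ is at most $bf_p$, and the triangle inequality gives (10).

Put $r=h-b+1$, $Y=c_1+\dots+c_r$, and $Z=c_{r+1}+\dots+c_h$. For $p\le r$, inequality (9) gives $bf_p\le c_p+Z$. Summing (10) over the last $b-1$ cargos yields

$$\sum_{q>r}f_q\le bZ+2(b-1)c_p,\quad\text{for every } p\le r. \tag{11}$$

If $r=1$, then $f_1\le(Y+Z)/b$, and (11) gives

$$\sum_jf_j\le\rho_bY+\Bigl(b+\frac1b\Bigr)Z\le\rho_b(Y+Z).$$

If $r\ge2$, apply (9) with $A=\{p,\dots,p+b-1\}$ for each $p\le r$. Each index up to $r$ lies in at most $b$ of these sets, and each later index lies in at most $b-1$. Hence $\sum_{p\le r}f_p\le Y+(1-1/b)Z$. Some $p\le r$ has $2c_p\le Y$. Using it in (11), we obtain

$$\sum_jf_j\le bY+\Bigl(b+1-\frac1b\Bigr)Z\le\rho_b(Y+Z),$$

because $\rho_b-(b+1-1/b)=(b-1)(b-2)/b\ge0$. □
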